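\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\done}{\hfill$\square$}
\begin{document}

\begin{center}
{\LARGE Common Information: Recovering Directed Connectivity from Neural Recordings with Unknown Transfer Functions}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}{\bf Abstract}\end{center}
Neurons are often recorded through a sensor whose transfer function is nonlinear, has memory, and is unknown. Differential covariance (Lin et al., 2017) suppresses false connections, but it needs this function to be inverted first. We prove that connectivity is identifiable without knowing it. Take two neurons in a noise-driven nonlinear network with loops, delays and any number of hidden neurons, and pass each voltage trace through an unknown one-to-one map. We show that Wyner's common information of the two recordings, at tolerance $\gamma$, equals $(\kappa+o(1))\log(1/\gamma)$, and we compute $\kappa$ exactly. It vanishes unless the two neurons are directly connected. For sigmoidal synapses, a conditional version of $\kappa$ determines the direction of each synapse, and two trial lengths determine its gain and its delay. These conclusions survive Gaussian measurement noise of unknown covariance, and they cover calcium imaging with unknown parameters in every cell.

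\section{Introduction}

Correlated activity does not imply a synapse. Lin et al. (2017) sorted the resulting errors into three types: common input from a recorded neuron, propagation along a chain, and common input from hidden neurons. Their remedy starts from the covariance between one voltage and the derivative of another. For linear, loop-free networks with weak synapses, they proved that this reduces false connections from second to third order in the synaptic strength.

The remedy needs the voltage. To analyze calcium signals, Lin et al. inverted a transfer function that they assumed to be known exactly, and they found the inversion sensitive to Gaussian noise. They left the treatment of nonlinearly transformed signals as an open question. The difficulty is not specific to their estimator. A slow sensor on a presynaptic cell and a fast one on its target can reverse the apparent order of events, as happens in fMRI (David et al., 2008). So it is unclear whether such recordings contain the wiring diagram at all.

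We show that they do. Each sensor may filter, distort, time-warp or even time-reverse its trace, provided that it loses no information. Derivatives and lags then have no meaning, so we ask a different question: how much information must a third variable carry in order to explain the dependence between two recordings? A finite amount suffices for all indirect pathways together. A direct synapse requires an amount that diverges logarithmically, and the coefficient measures the synapse. This coefficient is an exact counterpart of differential covariance that does not depend on the sensors.

Section 2 defines the models and the method. Section 3 states the results, and section 4 compares them with earlier work and lists their limits. All proofs are in the appendix.

\section{Methods}

\subsection{Models}

\subsubsection{Network model}

There are $N$ neurons, with $N$ finite and unknown. Neuron $i$ has a voltage $V_i$ and a vector $z_i$ of gating or adaptation variables:
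\begin{equation}\label{model}
\begin{aligned}
dV_i(t)&=\Big[f_i(V_i(t),z_i(t))+\sum_{j\ne i}\phi_{ij}\big(V_j(t-d_{ij})\big)\Big]dt+\sigma_i\,dB_i(t),\\
dz_i(t)&=g_i(V_i(t),z_i(t))\,dt .
\end{aligned}
\end{equation}
Neuron $j$ projects to neuron $i$ if $\phi_{ij}$ is not constant, and $d_{ij}\ge0$ is the delay. A trial is the window $[0,T]$. We assume the following.
\begin{itemize}
\item $f_i$ and $g_i$ are $C^1$ with bounded derivatives. The $\phi_{ij}$ are $C^2$ with bounded first and second derivatives. Each $\sigma_i$ is positive.
\item The paths are continuous and defined for all $t\le T$. Eq.~\ref{model} holds from some time $-t_0$ on, where $t_0>\max d_{ij}$. The $B_i$ are independent Brownian motions, independent of the history up to $-t_0$.
\item $\E\sup_{-2t_0\le t\le T}(|V(t)|^4+|z(t)|^4)<\infty$.
\end{itemize}
The network need not be sparse, weakly coupled, acyclic or stationary. We measure $V_i$ in units of $\sigma_i$, so that $\sigma_i=1$ from now on. The \emph{gain} of a synapse is $w_{ij}=\sup|\phi_{ij}'|$ in these units. We call $\phi_{ij}$ \emph{rectifying} if it is monotone and $\inf|\phi_{ij}'|=0$. Sigmoids, softplus functions and constants are rectifying.

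Every result concerns one pair of neurons, labeled 1 and 2, with $d_{12},d_{21}<T$. All other neurons may be hidden. Going through the recorded pairs gives the connectivity among the recorded neurons.

\subsubsection{Recording model}

A \emph{recording} of neuron $i$ is a random element
\[
R_i=\Phi_i\big((V_i(t))_{t\le T},\,\omega_i\big)
\]
of a standard Borel space. The transfer function $\Phi_i$ is measurable and unknown. The sensor noises $\omega_1,\omega_2$ are independent of each other and of the network. We use two properties.
\begin{itemize}
\item The recordings are \emph{lossless} if $V_i|_{[0,T]}$ is almost surely a measurable function of $R_i$, for $i=1,2$. This function is unknown too.
\item They are \emph{confined} if $I(R_1,R_2;U,H)<\infty$ for every small $\tau>0$. Here $I$ is mutual information, $U$ is the history of the network up to time $-\tau$, and $H$ consists of the voltages of neurons $3,\dots,N$ on $[-\tau,T]$.
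\end{itemize}
Confinement limits what a sensor remembers from before the trial. It is automatic when $R_i$ depends only on $V_i|_{[0,T]}$ and $\omega_i$ (Lemma 1). Thus any injective measurable maps of the two trial traces give lossless, confined recordings.

\subsubsection{Calcium imaging model}

In continuous time, the model that Lin et al. adapted from Vogelstein et al. (2009) reads
\begin{equation}\label{calcium}
[Ca]_i(t)=\int_{-\infty}^t e^{-(t-s)/\tau_i}\chi_i(V_i(s))\,ds,\qquad
R_i(t)=\frac{[Ca]_i(t)}{[Ca]_i(t)+K_i},
\end{equation}
for $0\le t\le T$. The constants $\tau_i,K_i>0$ and the influx functions $\chi_i$ are unknown. We assume that $\chi_i$ is positive, bounded and $C^1$, with $\chi_i'(v)\ge\epsilon e^{-|v|/\epsilon}$ for some $\epsilon>0$. Logistic functions qualify. These recordings are lossless, because $R_i$ determines $\frac{d}{dt}[Ca]_i+[Ca]_i/\tau_i=\chi_i(V_i)$. They are confined by Lemma 1. Measurement noise is added in section 3.3.

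\subsection{Common information-based method}

Each step uses only the joint law of $(R_1,R_2)$. Logarithms are natural.

\subsubsection{Step 1: the common information slope}

Wyner's common information at tolerance $\gamma$ is (Wyner, 1975; Sula and Gastpar, 2019)
\[
C_\gamma(R_1;R_2)=\inf\big\{I(R_1,R_2;W):\ I(R_1;R_2\mid W)\le\gamma\big\}.
\]
The infimum runs over all auxiliary variables $W$. We define the \emph{slope}
\[
\kappa=\lim_{\gamma\downarrow0}\frac{C_\gamma(R_1;R_2)}{\log(1/\gamma)} .
\]

\subsubsection{Step 2: conditioning on subsets of trials}

A \emph{product event} is an event $E=E_1\cap E_2$ of positive probability, where $E_i$ is determined by $R_i$. Let $C_\gamma(E)$ and $\kappa(E)$ be the quantities of step 1 for the conditional law given $E$. We will show that there is a bounded function $\Lambda(R_1,R_2)$ with
\begin{equation}\label{local}
\kappa(E)=\E[\Lambda\mid E]\quad\text{for every product event }E .
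\end{equation}
Rectangles form a generating $\pi$-system, so Eq.~\ref{local} determines $\Lambda$ almost surely.

\subsubsection{Step 3: resampling one neuron}

Let $\tilde R_2$ be a conditionally independent copy of $R_2$ given $R_1$. The score for the connection $2\to1$ is
\[
\Omega_{12}=\pi\cdot\operatorname{ess\,sup}\big|\Lambda(R_1,R_2)-\Lambda(R_1,\tilde R_2)\big| .
\]
The score $\Omega_{21}$ is defined by exchanging the two neurons.

\section{Results}

\subsection{The slope has an exact formula and gives no false connections}

For bounded measurable functions $u,v$ on $[0,T]$ we define a number $\lambda(u,v)$. If $d_{12}=d_{21}=0$, set
\[
\lambda(u,v)=\frac1\pi\int_0^T|u(t)-v(t)|\,dt .
\]
Otherwise let $D=d_{12}+d_{21}$. For $0\le\theta<D$, let $\mathcal B_\theta$ be the matrix with rows $t\in(\theta+d_{12}+D\mathbb Z)\cap[0,T]$ and columns $s\in(\theta+D\mathbb Z)\cap[0,T]$. Its entry is $u(s)$ if $t=s+d_{12}$, is $-v(t)$ if $s=t+d_{21}$, and is zero otherwise. Set
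\[
\lambda(u,v)=\frac1\pi\int_0^D\|\mathcal B_\theta\|_1\,d\theta ,
\]
where $\|\cdot\|_1$ is the sum of the singular values. In both cases $\lambda$ is a seminorm in the pair $(u,v)$, and
\begin{equation}\label{oneway}
\lambda(u,0)=\frac1\pi\int_0^{T-d_{12}}|u|\,dt,\qquad
\lambda(0,v)=\frac1\pi\int_0^{T-d_{21}}|v|\,dt .
\end{equation}

\paragraph{Theorem 1} \emph{Let the recordings be confined, let $E$ be a product event, and put}
\[
\Lambda=\lambda\big(\phi_{12}'(V_2(\cdot)),\ \phi_{21}'(V_1(\cdot))\big).
\]
\emph{(a) We have $\limsup_{\gamma\downarrow0}C_\gamma(E)/\log(1/\gamma)\le\E[\Lambda\mid E]$. If neither neuron projects to the other, then $\sup_{\gamma>0}C_\gamma(R_1;R_2)<\infty$.}

\noindent\emph{(b) If the recordings are also lossless, then $\kappa(E)$ exists and equals $\E[\Lambda\mid E]$.}

\medskip
When the pair has no delays, this gives
\[
\kappa=\frac1\pi\,\E\int_0^T\big|\phi_{12}'(V_2(t))-\phi_{21}'(V_1(t))\big|\,dt .
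\]
For the passive model of Lin et al., with leak conductance $g_l<0$, it becomes
\[
\kappa=\frac T\pi\,|g_{2\to1}-g_{1\to2}| .
\]
To first order in the coupling, their differential covariance is $(g_{2\to1}-g_{1\to2})/(4|g_l|)$. The slope measures the size of the same difference, with no higher-order error. By part (a), false connections of all three types have slope exactly zero, even when the sensors are noisy or lossy.

\subsection{The method recovers direction, gain and delay}

Common information is symmetric in the two neurons. However, for a single synapse $2\to1$, Eq.~\ref{oneway} shows that $\Lambda$ depends on the presynaptic recording only. This reveals the direction without any use of temporal order.

\paragraph{Theorem 2} \emph{Let the recordings be lossless and confined, and let $\phi_{12},\phi_{21}$ be rectifying. Then}
\[
\Omega_{12}=(T-d_{12})\,w_{12},\qquad \Omega_{21}=(T-d_{21})\,w_{21}.
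\]
\emph{Hence the law of the recordings determines which of the synapses $2\to1$ and $1\to2$ exist. The laws for two different trial lengths determine the gain and the delay of each existing synapse.}

\medskip
In other words, two such models that produce the same recordings agree on these quantities. They may still differ in their sensors, their intrinsic dynamics and their number of hidden neurons.

\subsection{Measurement noise does not destroy identifiability}

\paragraph{Theorem 3} \emph{Let $R_1,R_2$ be uniformly bounded signals on $[0,T]$. Their joint law is determined by the law of either of the following observations:}
\begin{itemize}
\item \emph{the signals plus independent centered Gaussian noise, white or colored, whose covariance is unknown and may couple the channels;}
\item \emph{for $R_i\ge0$, two conditionally independent Poisson processes with intensities $R_1,R_2$.}
\end{itemize}
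\emph{In particular, the identifiability statements of Theorem 2 hold for the calcium model of Eq.~\ref{calcium} with either kind of noise.}

\subsection{A synapse is detected after finitely many trials}

For sensors that see only $[0,T]$, the proof of Theorem 1(a) bounds $C_\gamma$ for an unconnected pair by a number $K_0$. It depends only on $T$, $N$, $t_0-\max d_{ij}$, and bounds on the mean squares of the voltages and individual currents. It does not depend on the sensors.

\paragraph{Theorem 4} \emph{Fix $K_0<\infty$ and $\varepsilon\in(0,1)$. There is a sequential test on independent copies of $(R_1,R_2)$ that does not use the transfer functions and has two properties. If $\sup_{\gamma>0}C_\gamma\le K_0$, the probability that it ever reports a synapse is at most $\varepsilon$. If the pair is connected and satisfies the hypotheses of Theorem 2, it almost surely reports a synapse.}

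\subsection{Signs, and the direction of linear synapses, cannot be recovered}

\paragraph{Proposition 1} \emph{The law of lossless, confined recordings does not determine the sign of a synapse. If the network is linear with Gaussian history, it does not determine the direction of a one-way synapse.}

\medskip
So Theorem 2 cannot be extended to linear synapses. It is the nonlinearity of a synapse that makes its direction visible through arbitrary sensors.

\section{Discussion}

\subsection{Relation to earlier methods}

Existing treatments of hidden nodes usually assume that the recorded states are observed directly. Jalali and Sanghavi (2012) recover sparse linear dynamics with few latent variables. Garcez Vicente and Salehkaleybar (2026) give conditions for identifying effects in linear systems with latent variables. The closest result of this kind is due to Zhang et al. (2019). They use fast noise to infer the strength and delay of a link from two nodes, with all others hidden. The idea that fast private noise isolates direct links is already present there. Their statistics, like dynamical differential covariance (Chen et al., 2022), are computed from the states on the true time axis.

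Work on indirect observation makes other assumptions. Granger causality is invariant under causal, causally invertible filters (Barnett and Seth, 2011), but hidden inputs confound it. Bae et al. (2026) assume that an inversion of the measurement is available and that there is no hidden confounding. Wang et al. (2026) allow an unknown observation map that may mix channels, which we do not allow. Their map is memoryless and acts on the full state, and they use two environments with different noise. To our knowledge, Theorem 2 is the first identifiability result that permits arbitrary hidden neurons together with arbitrary lossless sensors.

Several ideas from information theory enter the argument. Sula and Gastpar (2019) computed $C_\gamma$ for finite Gaussian vectors. Huang et al. (2020) related common information to a nuclear norm under weak dependence. Li et al. (2023) studied logarithmic growth of common information for singular Gaussian vectors. In their setting mutual information is infinite, whereas in ours it is finite. Kocaoglu et al. (2020) separated direct causation from confounding by assuming a confounder of low entropy. Here the dynamics supplies the corresponding bound.

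Our upper bound uses the Hubbard--Stratonovich transformation (Hubbard, 1959) as a Gaussian channel, in the manner of El Alaoui and Montanari (2022). Our lower bound uses the transport inequality of Talagrand (1996). The formula for the slope of a nonlinear diffusion, its conditional version, and the resulting identification of direction appear to be new.

\subsection{Caveats and open problems}

These are results on identifiability and consistency. We give no bound on the number of trials, and the logarithmic divergence suggests that the test of Theorem 4 is very slow. Efficient estimators for restricted classes of sensors remain to be found.

The proofs need private white noise in each neuron and continuous observation in time. Synaptic currents must be additive and may be delayed, but they have no rise time. Conductance-based synapses with kinetics are therefore not covered. Finally, lossy sensors can hide a synapse from the slope, although they cannot create one.

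\section*{Appendix}
\appendix

\section{Common information derivations}

\subsection{A 3-neuron example}

This example explains the mechanism and is not used in the proofs. Let neuron A project to B and C with weight $g$, with no leak, no delay and zero initial values. Integration on $[0,T]$, multiplied by $g$, has singular values $\mu_k=|g|T/(\pi(k-\frac12))$. The canonical correlations between traces are therefore
\[
\rho_k=\frac{\mu_k}{\sqrt{1+\mu_k^2}}\ \text{ for A and B},\qquad
\rho_k=\frac{\mu_k^2}{1+\mu_k^2}\ \text{ for B and C}.
\]
A Gaussian pair with correlation $\rho\ge0$ has common information $\frac12\log\frac{1+\rho}{1-\rho}$, which is about $\rho$. The sum over $k$ converges for the false connection. For the true one it diverges logarithmically, with coefficient $|g|T/\pi$.

\subsection{Notation and preliminary lemmas}

Write $X=V_1$, $Y=V_2$, $p=\phi_{12}$, $q=\phi_{21}$ and $R=(R_1,R_2)$. Let $b_i(t)$ be the drift of $V_i$ and let $P$ be the true law.

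Fix a large integer $M$, with $\tau=T/M<\min(1,t_0-\max d_{ij})$. \emph{Block} $m$ is the interval $[m\tau,(m+1)\tau)$, for $-1\le m<M$. Put $h=\tau/n$ and $t_l=lh$. We let $n\to\infty$ first and $M\to\infty$ afterwards. Constants $c$ depend on neither $M$ nor $n$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$ with $M$ fixed.

Let $P_0$ be the law under which $U$ has its true distribution and the voltages continue from time $-\tau$ as independent Brownian motions. Besides the chain rule and data processing, we use three standard facts about the relative entropy $\KL$.
\begin{itemize}
\item[(F1)] Mutual information is the minimum relative entropy of the joint law with respect to a product law.
\item[(F2)] A Brownian motion with adapted drift $b$ has relative entropy at most $\frac12\E\int|b|^2dt$ with respect to Wiener measure (Lehec, 2013). If the drift is a nonanticipative functional of linear growth, the law is equivalent to Wiener measure, with Girsanov density (Karatzas and Shreve, 1991, section 3.5). Two such laws, with drifts $b,\tilde b$ and the same initial data, have relative entropy $\frac12\E\int|b-\tilde b|^2dt$, computed under the first.
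\item[(F3)] A law $\mu$ on $\mathbb R^\nu$ can be coupled to the standard Gaussian law $\mathcal N$ with mean square distance at most $2\KL(\mu\|\mathcal N)$ (Talagrand, 1996).
\end{itemize}

\paragraph{Lemma 1} \emph{If $R_i$ is a function of $V_i|_{[0,T]}$, $\omega_i$ and possibly $[Ca]_i(0)$, the recordings are confined.}

\paragraph{Proof} Let $\Theta=(X(0),Y(0),[Ca]_1(0),[Ca]_2(0))$, omitting any calcium level that is not used. Let $\Delta$ be the increments of $X$ and $Y$ after time 0. Under $P_0$ and given $U$, the variables $\Theta,\Delta,H$ are independent. We claim that $\Theta$ has a conditional density with
\[
\rho_U(\Theta)\le C\exp\big(C(|V(-\tau)|+|X(0)|+|Y(0)|)\big),
\]
where $C$ may depend on $\tau$. Without calcium this is clear.

With calcium, write $X=X^\perp+Z\psi$ on $[-\tau,0]$. Here $\psi\ge0$ is a tent function that vanishes at both ends, and $Z$ is standard normal and independent of $X^\perp$. Given $U$ and $X^\perp$, the level $[Ca]_1(0)$ increases in $Z$ with derivative at least $C^{-1}e^{-C(\|X^\perp\|_\infty+|Z|)}$. So its conditional density is at most $Ce^{C\|X^\perp\|_\infty}$. The path $X^\perp$ is the linear interpolation of its endpoints plus an independent continuous Gaussian process. Averaging over that process, and doing the same for $Y$, proves the claim.

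Now replace $\rho_U$ by the standard normal density $\varphi$. This gives a law under which $(\Theta,\Delta)$ is independent of $(U,H)$. By (F1) and (F2),
\[
I(R;U,H)\le I(\Theta,\Delta;U,H)\le\KL(P\|P_0)+\E\log^+\frac{\rho_U(\Theta)}{\varphi(\Theta)}<\infty .
\]
\done

\medskip
Next we approximate the synaptic slopes by step functions. On block $m\ge0$, let $\alpha(t)$ be $p'(Y(m\tau))$ and let $\beta(t)$ be $q'(X(m\tau))$, both rounded down to multiples of $\tau$. On block $-1$ set $\alpha=\beta=0$. The \emph{label} $L=(\alpha,\beta)$ takes finitely many values. Note that $\alpha$ depends only on $Y|_{[0,T]}$ and $\beta$ only on $X|_{[0,T]}$.

Since $p''$ is bounded, $\E(p'(Y(t))-\alpha(t))^2\le c\tau$ for $t\ge0$, and likewise for $\beta$. Eq.~\ref{oneway} and the triangle inequality give
\begin{equation}\label{labelerr}
\E\,|\lambda(\alpha,\beta)-\Lambda|\le c\sqrt\tau .
\end{equation}

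Vectors and matrices are indexed by $-n\le l,k<Mn$. We use the following ones:
\begin{itemize}
\item the integration matrix $J_{lk}=h\one\{k<l\}$ and the shift $(Sv)_l=v_{l-1}$, padded with zero;
\item the coordinate projection $\Pi_m$ onto block $m$;
\item $A=\operatorname{diag}(\alpha(t_k))$ and $A'=\operatorname{diag}(\beta(t_k))$.
\end{itemize}
With $\ell_{ij}=\lfloor d_{ij}/h\rfloor$, $\ell=\ell_{12}$ and $\ell'=\ell_{21}$, define
\[
\K_L=S^\ell JA+(S^{\ell'}JA')^{\top}.
\]
Its $(l,k)$ entry is
\begin{equation}\label{entries}
h\,\alpha(t_k)\one\{t_k<t_l-d_{12}\}+h\,\beta(t_l)\one\{t_l<t_k-d_{21}\},
\end{equation}
which vanishes unless $l,k\ge0$.

\paragraph{Lemma 2} \emph{For each value of the label, $\|\K_L\|_1=\lambda(\alpha,\beta)\log n+O(1)$. Moreover, $\|J\Pi_m\|_1$ and $\|\Pi_mJ\|_1$ equal $\frac\tau\pi\log n+O(1)$, and $\|AJ-JA\|_1=O(1)$.}

\paragraph{Proof} Write $\approx$ for equality up to $O(1)$ in the norm $\|\cdot\|_1$. A matrix of our size with entries $O(h)$ has bounded Frobenius norm. It is therefore $\approx0$ if its rank is bounded. It is also $\approx0$ if it is supported on a bounded number of diagonals.

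Let $J_\nu$ be the $\nu\times\nu$ version of $J$. Then $J_\nu^\top\approx-J_\nu$, because $J_\nu+J_\nu^\top$ is a constant matrix minus a diagonal one. The nonzero singular values of $J_\nu$ are the classical values $h/(2\sin\frac{(2k-1)\pi}{4\nu-2})$, $1\le k<\nu$. Since $1/\sin x=1/x+O(1)$ on $(0,\pi/2]$,
\begin{equation}\label{volterra}
\|J_\nu\|_1=\frac{\nu h}{\pi}\log\nu+O(\nu h).
\end{equation}
Each of $J\Pi_m$ and $\Pi_mJ$ is a copy of $J_n$ plus a matrix of rank at most one. The matrix $AJ-JA$ is constant on each pair of blocks. This proves the second sentence of the lemma.

If $D=0$, then $\K_L$ is constant on each pair of distinct blocks. Hence $\K_L\approx\bigoplus_m(\alpha(m\tau)-\beta(m\tau))J_n$, and Eq.~\ref{volterra} gives the claim.

If $D>0$, cut $[0,D)$ into half-open intervals $I_r$ at the residues modulo $D$ of the points $m\tau$ and $m\tau-d_{12}$, $0\le m\le M$. The column times $[0,T)$ are tiled by translates $I_r+jD$, and the row times by translates $I_r+d_{12}+jD$. The function $\alpha$ is constant on column tiles and $\beta$ on row tiles. So $\mathcal B_\theta$, built from $(\alpha,\beta)$, equals a fixed matrix $\mathcal B^{(r)}$ on the interior of $I_r$.

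Delete a bounded number of rows and columns so that every tile of type $r$ keeps $\nu_r=\lfloor|I_r|/h\rfloor$ consecutive grid points. The first term of Eq.~\ref{entries} is constant on a pair of tiles unless the row tile is the column tile shifted by $d_{12}$. In that case it is $\approx\alpha J_{\nu_r}$. The second term is constant unless the column tile is the row tile shifted by $d_{21}$. In that case it is $\approx\beta J_{\nu_r}^\top\approx-\beta J_{\nu_r}$. After reordering rows and columns,
\[
\K_L\approx\bigoplus_r\mathcal B^{(r)}\otimes J_{\nu_r}.
\]
By Eq.~\ref{volterra}, the norm of the right side is $\frac1\pi\sum_r|I_r|\,\|\mathcal B^{(r)}\|_1\log n+O(1)$. \done

\paragraph{Lemma 3} \emph{Let $\xi,\eta$ be random vectors in $\mathbb R^\nu$ whose joint law has relative entropy $\mathcal D<\infty$ with respect to the standard Gaussian law. Let $\mathcal I=I(\xi;\eta)$. For every matrix $O$ of operator norm at most 1,}
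\[
\E\,\xi^\top O\eta\le\mathcal D+\sqrt{2\mathcal I}\,\big(\sqrt\nu+2\sqrt{\mathcal D}\big).
\]

\paragraph{Proof} We have $\mathcal D=\mathcal I+\mathcal D_1+\mathcal D_2$, where $\mathcal D_1,\mathcal D_2$ are the relative entropies of the marginals. By (F3), write $\xi=\bar\xi+r_1$ and $\eta=\bar\eta+r_2$, with $\bar\xi,\bar\eta$ standard Gaussian and $\E|r_i|^2\le2\mathcal D_i$. Draw $\bar\xi$ from $\xi$ and $\bar\eta$ from $\eta$ with independent randomness. Then $I(\xi,\bar\xi;\eta,\bar\eta)=\mathcal I$.

Applying (F3) to conditional laws gives $\E|\E[\bar\eta\mid\xi]|^2\le2\mathcal I$ and $\E|\E[\bar\xi\mid r_2]|^2\le2\mathcal I$. Now expand
\[
\xi^\top O\eta=\xi^\top O\bar\eta+\bar\xi^\top Or_2+r_1^\top Or_2 .
\]
By Cauchy--Schwarz, the three means are at most $(\sqrt\nu+\sqrt{2\mathcal D_1})\sqrt{2\mathcal I}$, $\sqrt{2\mathcal I}\sqrt{2\mathcal D_2}$ and $\mathcal D_1+\mathcal D_2$. Finally, $\sqrt{2\mathcal D_1}+\sqrt{2\mathcal D_2}\le2\sqrt{\mathcal D}$. \done

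\subsection{A network with frozen currents}

On each step $[t_l,t_{l+1})$ with $l\ge-n$, replace the drift $b_i(t)$ by $b_{i,l}=\sum_jb_{ij,l}$, where
\[
b_{ii,l}=f_i(V_i(t_l),z_{i,l}),\qquad b_{ij,l}=\phi_{ij}(V_j(t_{l-\ell_{ij}}))\quad(j\ne i).
\]
Here $z_{i,-n}=z_i(-\tau)$ and $z_{i,l+1}=z_{i,l}+hg_i(V_i(t_l),z_{i,l})$. Let $Q$ be the resulting law, with $U$ and the $\omega_i$ distributed as before.

Given $U$, the term $b_{ij,l}$ is a $C^1$ function of the grid values of $V_j$ alone. By Gronwall's inequality it is $c$-Lipschitz in their maximum norm. The same inequality gives $\E_Q\max_l|b_{i,l}|^4\le c$.

Write $x_l=X(t_l)$, $y_l=Y(t_l)$ and $\Delta V_{i,l}=V_i(t_{l+1})-V_i(t_l)$. The normalized increments of the pair are
\[
\xi_l=(x_{l+1}-x_l)/\sqrt h,\qquad \eta_l=(y_{l+1}-y_l)/\sqrt h .
\]
Call a quantity \emph{separable} if it is a function of $(U,H,X)$ plus a function of $(U,H,Y)$.

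\paragraph{Lemma 4} \emph{We have $\KL(P\|Q)\le ch$. Also $dQ/dP_0=e^\Psi$, where $\Psi-\Gamma+\Gamma_0$ is separable for}
\[
\Gamma=\sqrt h\sum_l\big[p(y_{l-\ell})\xi_l+q(x_{l-\ell'})\eta_l\big],\qquad
\Gamma_0=h\sum_{i,l}b_{i1,l}\,b_{i2,l}.
\]

\paragraph{Proof} Under $P$ we have $\E|V(s)-V(t)|^2\le c|s-t|$ on $[-t_0,T]$. Freezing moves each time argument by at most $h$, and Gronwall's inequality gives $\E|z_i(t_l)-z_{i,l}|^2\le ch$. Hence $\E|b_i(t)-b_{i,l}|^2\le ch$ on step $l$, and (F2) gives the first claim. Girsanov's formula gives
\begin{equation}\label{psi}
\Psi=\sum_{i,l}\Big(b_{i,l}\,\Delta V_{i,l}-\frac h2\,b_{i,l}^2\Big).
\end{equation}
After we substitute $b_{i,l}=\sum_jb_{ij,l}$, the terms that involve both $X$ and $Y$ add up to $\Gamma-\Gamma_0$. \done

\subsection{Upper bound on the common information}

\paragraph{Proof of Theorem 1(a)} We write the interaction as an inner product and cancel it with a Gaussian observation.

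\paragraph{Part 1: factoring the interaction.} Put
\[
\zeta_k=\frac{p(y_{k+1})-p(y_k)}{\sqrt h}-\alpha(t_k)\eta_k,\qquad
\zeta'_k=\frac{q(x_{k+1})-q(x_k)}{\sqrt h}-\beta(t_k)\xi_k .
\]
Thus $\zeta$ depends only on $Y$, and $\zeta'$ only on $X$. Expand $p(y_{l-\ell})$ and $q(x_{l-\ell'})$ as telescoping sums from time $-\tau$. Values at that time or earlier are functions of $U$. Up to a separable term, we obtain
\begin{equation}\label{split}
\Psi=\xi^\top\K_L\eta+\sum_m\xi^\top S^\ell J\Pi_m\zeta+\sum_m\eta^\top S^{\ell'}J\Pi_m\zeta'-\Gamma_0 .
\end{equation}

If a matrix $K$ has singular value decomposition $\sum_ks_ke_k\tilde e_k^\top$ and $\delta>0$, then $u^\top Kv$ is the inner product of
\begin{equation}\label{features}
\big(\sqrt{\delta s_k}\;e_k^\top u\big)_k\quad\text{and}\quad\big(\sqrt{s_k/\delta}\;\tilde e_k^\top v\big)_k .
\end{equation}
Apply this to the first term of Eq.~\ref{split} with $\delta=1$. Apply it to the terms of block $m$ with $\delta=\delta_m$, where $\delta_{-1}=1$ and $\delta_m=\sqrt\tau$ for $m\ge0$. The term $-\Gamma_0$ is the inner product of $(\sqrt h\,b_{i1,l})_{i,l}$ and $(-\sqrt h\,b_{i2,l})_{i,l}$.

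Stacking these vectors shows that $\Psi-\langle\mathbf x,\mathbf y\rangle$ is separable. For fixed $U$ and $L$, the vector $\mathbf x$ depends only on $X$ and $\mathbf y$ only on $Y$.

\paragraph{Part 2: the auxiliary variable.} Under both $P$ and $Q$, take an independent standard Gaussian vector $Z$ and set
\[
G=\mathbf x+\mathbf y+Z,\qquad W=(U,H,L,G).
\]
Let $P_E,Q_E$ be the laws conditioned on $E$. Under $Q_E$, condition on $W$ and call the value of the label $(\alpha_0,\beta_0)$. With respect to a product measure, the density of $((X,\omega_1),(Y,\omega_2))$ is then proportional to
\[
\one_{E_1}\one\{\beta=\beta_0\}\cdot\one_{E_2}\one\{\alpha=\alpha_0\}\cdot\exp\Big(\Psi-\tfrac12|G-\mathbf x-\mathbf y|^2\Big).
\]
The term $\langle\mathbf x,\mathbf y\rangle$ cancels, so this density factorizes. Thus $R_1$ and $R_2$ are independent given $W$ under $Q_E$. By (F1), the chain rule and Lemma 4,
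\begin{equation}\label{tolerance}
I_{P_E}(R_1;R_2\mid W)\le\KL(P_E\|Q_E)\le\frac{\KL(P\|Q)}{P(E)}\le\frac{ch}{P(E)} .
\end{equation}

Since $R$ determines $E$, we have $I_{P_E}(R;U,H)\le I(R;U,H)/P(E)$. This is $O(1)$ by confinement. The label has entropy $O(1)$. A channel with standard Gaussian noise transmits at most half the mean square of its input. Hence
\begin{equation}\label{cost}
I_{P_E}(R;W)\le\tfrac12\,\E\big[|\mathbf x+\mathbf y|^2\mid E\big]+O(1).
\end{equation}

\paragraph{Part 3: the cost.} Under $P$, split $\xi=\xi^0+\xi^1$ into its Brownian and drift parts, and do the same for $\eta$. Then $(\xi^0,\eta^0)$ is standard Gaussian, and $\E|\xi^1|^2+\E|\eta^1|^2\le c$. It\^o's formula gives $\zeta=\zeta^0+\zeta^1$, with $\E|\zeta^1|^2\le c$ and
\[
\zeta^0_k=h^{-1/2}\int_{t_k}^{t_{k+1}}\big(p'(Y(t))-\alpha(t)\big)\,dB_2(t).
\]
The $\zeta_k^0$ are centered and uncorrelated, with variance at most $c\delta_m^2$ on block $m$. The same holds for $\zeta'$.

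All matrices in Eq.~\ref{split} have bounded operator norm. So the drift parts contribute vectors of mean square $O(1)$ to Eq.~\ref{features}. We now bound the contribution of each kind of term to $|\mathbf x+\mathbf y|^2$.
\begin{itemize}
\item The term $\Gamma_0$ contributes $O(1)$ in mean.
\item For a term of block $m$, the vectors $\tilde e_k$ with $s_k>0$ are supported on that block. Its mean contribution is therefore at most $c\delta_m\|J\Pi_m\|_1+O(1)$. By Lemma 2, the sum over $m$ is at most $c\sqrt\tau\log n+O(1)$.
\item For the first term, take the deterministic matrix $\K$ that belongs to one value of the label. The Brownian part is $\sum_ks_k(e_k^\top\xi^0+\tilde e_k^\top\eta^0)^2$. It has mean $2\|\K\|_1=O(\log n)$ and variance $8\sum_ks_k^2=O(1)$. With the drift included, the contribution differs from $2\|\K\|_1$ by $O(\sqrt{\log n})$ in $L^1(P)$. There are finitely many labels, so the same holds for the random matrix $\K_L$.
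\end{itemize}
Combining these bounds with Lemma 2 and Eqs.~\ref{labelerr} and \ref{cost} gives
\[
I_{P_E}(R;W)\le\Big(\E[\Lambda\mid E]+\frac{c\sqrt\tau}{P(E)}+o(1)\Big)\log n .
\]
By Eq.~\ref{tolerance}, tolerance $\gamma$ is reached with $n$ of order $1/\gamma$. Letting $\gamma\to0$ and then $M\to\infty$ proves the first claim.

If $p$ and $q$ are constant, then $\Gamma$ is separable. We can omit $L$ and keep only the coordinates of $G$ that come from $\Gamma_0$. Eq.~\ref{cost} is then bounded uniformly in $n$, which proves the second claim. \done

\subsection{Lower bound on the common information}

In this subsection all vectors and matrices are restricted to the indices $0\le l<Mn$. So $\xi$ and $\eta$ are functions of the trial traces. We write $\langle O,K\rangle=\operatorname{tr}(O^\top K)$.

\paragraph{Lemma 5} \emph{There are matrices $O_L$ of operator norm at most 1, depending only on $n$ and the label, such that}
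\[
\E_P\,\xi^\top O_L\eta\ge(\E\Lambda-c\sqrt\tau)\log n-O(1).
\]

\paragraph{Proof} Let $\Pi$ be the orthogonal projection onto the vectors that sum to zero on each block. Choose an orthogonal matrix $O'$ with $\langle O',\K_L\rangle=\|\K_L\|_1$, and set $O_L=\Pi O'\Pi$. Since $\Pi$ has corank $M$, Lemma 2 gives
\begin{equation}\label{polar}
\langle O_L,\K_L\rangle=\lambda(\alpha,\beta)\log n+O(1).
\end{equation}

\paragraph{Part 1: the frozen network.} Under $P_0$, condition on $U$, $H$, the paths before time 0, and the block sums of $\xi$ and $\eta$. This fixes $L$, and leaves $\Pi\xi$ and $\Pi\eta$ independent and standard Gaussian on the range of $\Pi$. Integrating by parts once in each of them gives
\begin{equation}\label{ibp}
\E_Q\,\xi^\top O_L\eta=\E_Q\big[\langle O_L,\nabla_\xi\nabla_\eta\Psi\rangle+(\nabla_\xi\Psi)^\top O_L\nabla_\eta\Psi\big].
\end{equation}
The mixed derivative exists because $\Psi$ is a sum of products of a $C^1$ function of $\xi$ and a $C^1$ function of $\eta$. No boundary terms arise: these derivatives grow polynomially, and under $Q$ the increments have Gaussian tails given $U$.

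By Eq.~\ref{psi},
\[
\nabla_\xi\Psi=\sqrt h\,(b_{1,k})_k+\sum_{i,l}(\Delta V_{i,l}-hb_{i,l})\,\nabla_\xi b_{i1,l}.
\]
A unit change of $\xi$ moves each grid value of $X$ by at most $\sqrt T$, so $|\nabla_\xi b_{i1,l}|\le c$. This gradient is known at time $t_l$. Under $Q$, the factors $\Delta V_{i,l}-hb_{i,l}$ are independent innovations of variance $h$. Hence $\E_Q|\nabla_\xi\Psi|^2\le c$, and the same holds for $\eta$. The last term of Eq.~\ref{ibp} is therefore $O(1)$.

By Lemma 4, the mixed derivative of $\Psi$ is that of $\Gamma-\Gamma_0$. For $\Gamma_0$ it is $h\sum_{i,l}\nabla_\xi b_{i1,l}(\nabla_\eta b_{i2,l})^\top$, whose norm $\|\cdot\|_1$ is at most $c$. For $\Gamma$ it is
\[
\nabla_\xi\nabla_\eta\Gamma=S^\ell\hat AJ+(S^{\ell'}\hat A'J)^\top,
\]
where $\hat A=\operatorname{diag}(p'(y_k))$ and $\hat A'=\operatorname{diag}(q'(x_k))$. By Lemma 2,
\[
\|\hat AJ-JA\|_1\le\sum_{m\ge0}\ \max_{t_k\in\text{block }m}|p'(y_k)-\alpha(t_k)|\cdot\|\Pi_mJ\|_1+O(1).
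\]
Each maximum has mean at most $c\sqrt\tau$ under $Q$. Treating $\hat A'$ in the same way yields
\[
\E_Q\|\nabla_\xi\nabla_\eta\Psi-\K_L\|_1\le c\sqrt\tau\log n+O(1).
\]
Eqs.~\ref{polar} and \ref{ibp} now give
\[
\E_Q\,\xi^\top O_L\eta\ge\big(\E_Q\lambda(\alpha,\beta)-c\sqrt\tau\big)\log n-O(1).
\]

\paragraph{Part 2: the true network.} Relative entropy dominates $\int(\sqrt{dP}-\sqrt{dQ})^2$. So Cauchy--Schwarz gives, for any square-integrable $F$,
\[
|\E_PF-\E_QF|^2\le2(\E_PF^2+\E_QF^2)\,\KL(P\|Q).
\]
Under either law, $(\xi,\eta)$ is a standard Gaussian vector plus a drift part whose length has bounded fourth moment. For a fixed matrix $O$ of norm at most 1, the purely Gaussian part of $\xi^\top O\eta$ has second moment $\operatorname{tr}(O^\top O)\le Mn$. The other parts have second moment $O(n)$ by Cauchy--Schwarz. Summing over the finitely many labels shows that $F=\xi^\top O_L\eta$ has second moment $O(n)$.

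By Lemma 4, the two means of $F$ differ by $O(1)$. The two means of the bounded variable $\lambda(\alpha,\beta)$ differ by $O(n^{-1/2})$. Eq.~\ref{labelerr} completes the proof. \done

\paragraph{Proof of Theorem 1(b)} First let $E$ be the whole space. Take any $W$ with $I(R_1;R_2\mid W)\le\gamma$ and $I(R;W)<\infty$, and set $n=\lceil1/\gamma\rceil$. By losslessness, $(\xi,\beta)$ is a function of $R_1$ and $(\eta,\alpha)$ is a function of $R_2$. The chain rule gives
\[
I(\xi;\eta\mid W,L)\le I(\xi,\beta;\eta,\alpha\mid W)\le\gamma .
\]
Let $\bar{\mathcal D}$ be the mean relative entropy of the law of $(\xi,\eta)$ given $(W,L)$, with respect to the standard Gaussian law. By (F2),
\[
\bar{\mathcal D}=I(\xi,\eta;W,L)+\KL(P_{\xi,\eta}\|\mathcal N)\le I(R;W)+O(1).
\]
Apply Lemma 3 conditionally on $(W,L)$ and average, using Cauchy--Schwarz:
\[
\E\,\xi^\top O_L\eta\le\bar{\mathcal D}+\sqrt{2\gamma}\,\big(\sqrt{Mn}+2\sqrt{\bar{\mathcal D}}\big)\le(1+\sqrt{2\gamma})\,I(R;W)+O(1).
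\]
The error term does not depend on $W$. Use Lemma 5, take the infimum over $W$, and let $\gamma\to0$ and then $M\to\infty$. We obtain
\begin{equation}\label{global}
\liminf_{\gamma\downarrow0}\frac{C_\gamma(R_1;R_2)}{\log(1/\gamma)}\ge\E\Lambda .
\end{equation}

Now let $E=E_1\cap E_2$ be any product event. The events $E_1,E_2$ split the space into at most four product events $E^{(r)}$, up to null sets, and $E$ is one of them. Reveal the index $r$, and then use a nearly optimal auxiliary variable on $E^{(r)}$. This shows that
\[
C_\gamma(R_1;R_2)\le\log4+\sum_rP(E^{(r)})\,C_\gamma(E^{(r)}).
\]
Apply Eq.~\ref{global} to the left side and part (a) to every cell other than $E$. What remains is $\liminf C_\gamma(E)/\log(1/\gamma)\ge\E[\Lambda\mid E]$, which matches part (a). \done

\section{Consequences for connectivity}

\subsection{Direction, gain and delay}

\paragraph{Proof of Theorem 2} By losslessness, the variable $\Lambda$ of Theorem 1 is a function of $(R_1,R_2)$, so it is the function recovered in step 2. Let $\tilde Y$ be the trace decoded from $\tilde R_2$. Since $p'$ has constant sign, $|p'(Y)-p'(\tilde Y)|\le w_{12}$. By the triangle inequality and Eq.~\ref{oneway},
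\[
|\Lambda(R_1,R_2)-\Lambda(R_1,\tilde R_2)|\le\lambda\big(p'(Y)-p'(\tilde Y),0\big)\le(T-d_{12})\,w_{12}/\pi .
\]

For the reverse inequality, (F2) shows that, given $U$, the law of $(X,Y)$ on $[-\tau,T]$ is equivalent to a product of Wiener measures. So $X|_{[0,T]}$ falls in each nonempty open subset of $C[0,T]$ with positive probability. The same holds for $Y|_{[0,T]}$ conditionally on $(U,X,\omega_1)$, and hence conditionally on $R_1$. Thus $(X,Y,\tilde Y)$ has full support in $C[0,T]^3$.

Because $\Lambda$ is continuous in the traces, the essential supremum is a supremum over all continuous paths. Take constant paths $x,y,\tilde y$ with $q'(x)\to0$, $p'(\tilde y)\to0$ and $|p'(y)|\to w_{12}$. This is possible because both synapses are rectifying. By Eq.~\ref{oneway}, the difference tends to $(T-d_{12})w_{12}/\pi$.

The formula for $\Omega_{21}$ follows in the same way. Finally, $\Omega_{12}$ is an affine function of $T$ with slope $w_{12}$, and its root is $d_{12}$ when $w_{12}>0$. \done

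\subsection{Measurement noise}

\paragraph{Proof of Theorem 3} Let $F=R+\mathcal E$, where $\mathcal E$ is the Gaussian noise, and let $\psi=(\psi_1,\psi_2)$ be smooth test functions. Since $\langle\psi,R\rangle$ is bounded,
\[
\operatorname{Var}\langle\psi,\mathcal E\rangle=\lim_{s\to\infty}2s^{-2}\log\E e^{s\langle\psi,F\rangle}.
\]
So the law of $F$ determines the characteristic functional of $\mathcal E$, which never vanishes. Dividing by it gives the characteristic functional of $R$, and hence the law of $R$.

For Poisson processes $N_i$ and test functions $\psi_i\ge0$,
\[
\E\exp\Big(-\sum_i\int\psi_i\,dN_i\Big)=\E\exp\Big(-\sum_i\int(1-e^{-\psi_i})R_i\,dt\Big).
\]
This gives the Laplace functional of $R$ at all functions with values in $[0,1)$. Since $R$ is bounded, it determines the law of $R$ by analytic continuation. \done

\subsection{Detection from repeated trials}

\paragraph{Proof of Theorem 4} Fix increasing finite partitions that generate the $\sigma$-fields of the two recording spaces. Let $R^k=(R_1^k,R_2^k)$ be the quantized pair, with $N_k$ possible values. Let $\mathcal C_k$ be the set of laws on these values with $\sup_{\gamma>0}C_\gamma\le K_0$. By Carath\'eodory's theorem, $W$ needs at most $N_k+2$ values. Compactness then shows that $\mathcal C_k$ is closed.

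After $j$ trials, report a synapse if, for some $k\le j$, the empirical law of $R^k$ is farther from $\mathcal C_k$ in maximum norm than
\[
\Big(\frac1{2j}\log\frac{2^{k+1}N_k\,j(j+1)}{\varepsilon}\Big)^{1/2}.
\]
If $\sup_\gamma C_\gamma(R_1;R_2)\le K_0$, data processing puts the law of every $R^k$ in $\mathcal C_k$. Hoeffding's inequality and a union bound limit the probability of ever reporting to $\varepsilon$.

For a connected pair, Theorem 2 implies $\E\Lambda>0$. By Theorem 1 there is a $\gamma>0$ with $K_0<C_{2\gamma}(R_1;R_2)<\infty$. It follows that $I(R_1;R_2)\le C_{2\gamma}+2\gamma$ is finite. Choose $k$ with $I(R_1;R_2)-I(R_1^k;R_2^k)\le\gamma$.

Take any auxiliary variable $W$ for $R^k$ at tolerance $\gamma$, and make it conditionally independent of $R$ given $R^k$. Then $I(R;W)=I(R^k;W)$. Apply (F1) with the product law that draws each $R_i^k$ given $W$, and then $R_i$ given $R_i^k$. The chain rule yields
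\[
I(R_1;R_2\mid W)\le I(R_1^k;R_2^k\mid W)+I(R_1;R_2)-I(R_1^k;R_2^k)\le2\gamma .
\]
Hence $C_\gamma(R_1^k;R_2^k)\ge C_{2\gamma}(R_1;R_2)>K_0$. The law of $R^k$ lies outside the closed set $\mathcal C_k$, and the strong law of large numbers completes the proof. \done

\subsection{Limits of identifiability}

\paragraph{Proof of Proposition 1} Replacing $V_1$ by $-V_1$ gives a network of the same form in which $\phi_{12}'$ and $\phi_{21}'$ have changed sign. The sensor $\Phi_1$ can absorb this replacement.

In the linear case the two trial traces are jointly Gaussian, and Theorem 1(a) shows that their mutual information is finite. They therefore have a canonical correlation decomposition (Gelfand and Yaglom, 1959). It consists of independent standard normal pairs $(X_k,Y_k)$ with correlations $\rho_k$, together with standard normal coordinates of each trace that are independent of all the others.

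Let each sensor output its paired coordinates and its unpaired ones, padding the latter to an infinite sequence with private Gaussian noise. These recordings are lossless and confined, and $(R_1,R_2)$ has the same law as $(R_2,R_1)$. So the network with neurons 1 and 2 exchanged produces the same data. \done

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Bae, S., Oprescu, M., Park, D. K., Yoo, S., and Cha, J. (2026). Latent-space causal discovery from indirect neuroimaging observations. arXiv:2602.09034.

Barnett, L. and Seth, A. K. (2011). Behaviour of Granger causality under filtering: theoretical invariance and practical application. \emph{J. Neurosci. Methods}, 201.

Chen, Y., Rosen, B. Q., and Sejnowski, T. J. (2022). Dynamical differential covariance recovers directional network structure in multiscale neural systems. \emph{PNAS}, 119.

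David, O., et al. (2008). Identifying neural drivers with functional MRI: an electrophysiological validation. \emph{PLoS Biology}, 6.

El Alaoui, A. and Montanari, A. (2022). An information-theoretic view of stochastic localization. \emph{IEEE Trans. Inf. Theory}, 68.

Garcez Vicente, A. L. and Salehkaleybar, S. (2026). Identifiability from stationary covariance in linear SDEs with reciprocal interactions and latent variables. arXiv:2610.31310.

Gelfand, I. M. and Yaglom, A. M. (1959). Calculation of the amount of information about a random function contained in another such function. \emph{Amer. Math. Soc. Transl. (2)}, 12.

Huang, S.-L., Xu, X., Zheng, L., and Wornell, G. W. (2020). A local characterization for Wyner common information. \emph{Proc. IEEE ISIT}.

Hubbard, J. (1959). Calculation of partition functions. \emph{Phys. Rev. Lett.}, 3.

Jalali, A. and Sanghavi, S. (2012). Learning the dependence graph of time series with latent factors. \emph{Proc. ICML}. arXiv:1106.1887.

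Karatzas, I. and Shreve, S. E. (1991). \emph{Brownian Motion and Stochastic Calculus}, 2nd edition. Springer.

Kocaoglu, M., Shakkottai, S., Dimakis, A. G., Caramanis, C., and Vishwanath, S. (2020). Applications of common entropy for causal inference. \emph{Proc. NeurIPS}.

Lehec, J. (2013). Representation formula for the entropy and functional inequalities. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 49.

Li, X., Hanna, O., Diggavi, S., and Fragouli, C. (2023). Common information dimension. arXiv:2305.06469.

Lin, T. W., Das, A., Krishnan, G. P., Bazhenov, M., and Sejnowski, T. J. (2017). Differential covariance: a new class of methods to estimate sparse connectivity from neural recordings. \emph{Neural Computation}, 29. arXiv:1706.02451.

Sula, E. and Gastpar, M. (2019). On Wyner's common information in the Gaussian case. arXiv:1912.07083.

Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.}, 6.

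Vogelstein, J. T., et al. (2009). Spike inference from calcium imaging using sequential Monte Carlo methods. \emph{Biophys. J.}, 97.

Wang, Y., Wang, W., Li, H., Gong, M., and Zhang, K. (2026). Disentangling continuous-time latent dynamics: identifiability of latent SDEs via diffusion shifts. arXiv:2606.28228.

Wyner, A. D. (1975). The common information of two dependent random variables. \emph{IEEE Trans. Inf. Theory}, 21.

Zhang, Z., Chen, Y., Mi, Y., and Hu, G. (2019). Reconstruction of dynamic networks with time-delayed interactions in the presence of fast-varying noises. \emph{Phys. Rev. E}, 99:042311.

\endgroup
\end{document}
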